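\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}

\begin{document}

\title{An $O(\log K\log\log K)$-approximation for the average weighted sum of completion times on a single machine under $K$ scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single machine problem with the weighted sum of completion times, in which both processing times and weights are uncertain. Their values are listed in $K\geq 2$ scenarios, and one job sequence must be chosen for all of them. The main result is a deterministic polynomial time $O(\log K\log\log K)$-approximation algorithm for minimizing the average cost. The ratio depends neither on the number of jobs nor on the size of the data, and it holds under arbitrary precedence constraints. The problem contains the minimum feedback arc set problem on $K$ vertices, and the result extends Seymour's bound for that problem from the number of vertices to the nonnegative rank of the weight matrix. We also give a $2K$-approximation algorithm for every Ordered Weighted Averaging (OWA) criterion with nonincreasing weights. Finally, we show that minimizing the average cost is strongly NP-hard for two scenarios and no precedence constraints, which answers a question of Kasperski and Zieli\'nski.
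\end{abstract}

\section{Introduction}

A common way to model uncertainty in scheduling is to list $K$ possible realizations of the data, called \emph{scenarios}, and to ask for one job sequence that performs well over the whole list. The $K$ costs of a sequence must then be combined into one number. Kasperski and Zieli\'nski~\cite{KZ16} proposed to do this with the \emph{Ordered Weighted Averaging} (OWA) operator of Yager~\cite{YA88}, whose special cases include the maximum and the average. The average is the most basic of these criteria. It is the expected cost under the uniform distribution, and it is what one minimizes when an unknown distribution is replaced with a sample.

For the weighted sum of completion times, the average criterion is well understood as long as only one kind of parameter is uncertain. Replacing the parameters with their means then gives an equivalent deterministic problem. That problem is solved by Smith's rule~\cite{SM56}, and it is approximable within~2 under precedence constraints~\cite{HA97,SH96}. Taking means no longer works when processing times and weights vary together, because the cost depends on the correlation between the length of one job and the weight of another.

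Let us recall what is known about this case. For the maximum criterion, Mastrolilli, Mutsanas and Svensson~\cite{MNO13} excluded a ratio of $O(\log^{1-\varepsilon}n)$, where $n$ is the number of jobs, unless NP has quasi-polynomial time algorithms. For nonincreasing OWA weights, and so for the average, a ratio of $K\cdot\min\{w_{\max}/w_{\min},\,p_{\max}/p_{\min}\}$ was obtained in~\cite{KZ16}, provided that the deterministic problem is polynomially solvable. This ratio is unbounded already for $K=2$. The 2-approximation algorithms in~\cite{KZ16,KZ19,MNO13} require the processing times or the weights to be deterministic. The complexity of minimizing the average was stated in~\cite{KZ16} as an open problem. A different model, in which a scenario is a subset of jobs to be run on parallel machines, is treated in~\cite{BO24}.

The average cost is a sum over pairs of jobs, so minimizing it is a weighted feedback arc set problem on $n$ vertices. The method of Seymour~\cite{SE95}, made algorithmic by Even et al.~\cite{EN98}, therefore gives a ratio of $O(\log n\log\log n)$. If only the cycles through some terminal vertices must be cut, then $n$ can be replaced with the number of terminals~\cite{EN00}. A scenario, however, is not a terminal. It may involve all the jobs and may act on $n$ different time scales. We are not aware of a published ratio for the problem that depends only on~$K$.

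Our main result (Theorem~\ref{thmmain}) is that the average cost can be approximated within $O(\log K\log\log K)$ in polynomial time, under arbitrary precedence constraints and with $K$ a part of the input. The feedback arc set problem on $K$ vertices is a special case, so a ratio of smaller order would improve Seymour's bound. The result carries over to uncertain release dates and to completion times given by nondecreasing submodular functions. The algorithm rounds the relaxation of Potts~\cite{POT80} and selects its cuts by Seymour's region growing. The main new tool is Lemma~\ref{lemlist}, which replaces a random threshold cut with a list of only $K^2$ cuts. A cut from such a short list significantly affects few time scales of each scenario, and this removes the dependence on~$n$.

Section~\ref{secform} introduces the notation. In Section~\ref{sechard} we show that minimizing the average is strongly NP-hard for $K=2$, and we deduce the same for every fixed rational OWA weight vector other than the minimum. Section~\ref{secappr}, which can be read independently, contains the approximation algorithms.

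\section{Problem formulation}
\label{secform}

We use the notation of~\cite{KZ16}. A set $J$ of $n$ jobs is processed on one machine, without preemption, starting at time~0. A precedence constraint $i\rightarrow j$ requires $i$ to be processed before~$j$. A \emph{schedule} is a permutation of $J$ that respects these constraints, and $\Pi\neq\emptyset$ is the set of schedules. The set $pred(\pi,j)$ consists of $j$ and the jobs before $j$ in~$\pi$. A set $A\subseteq J$ is \emph{initial} if $j\in A$ and $i\rightarrow j$ imply $i\in A$.

There are $K\geq 2$ scenarios $S_1,\dots,S_K$, not necessarily distinct. Under $S_k$, $k\in[K]=\{1,\dots,K\}$, job $j$ has a processing time $p_j(S_k)$ and a weight $w_j(S_k)$. These are nonnegative rationals, which may be scaled to integers. The completion times and the cost of $\pi$ under $S_k$ are
\[
C_j(\pi,S_k)=\sum_{i\in pred(\pi,j)}p_i(S_k),\qquad f(\pi,S_k)=\sum_{j\in J}w_j(S_k)C_j(\pi,S_k).
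\]
Let $\pmb{v}=(v_1,\dots,v_K)$ be a nonnegative rational vector whose entries sum to~1. We write ${\rm owa}_{\pmb{v}}(f_1,\dots,f_K)=\sum_k v_kf_{[k]}$, where $f_{[k]}$ is the $k$th largest of $f_1,\dots,f_K$. In \textsc{Min-Owa}~$1|prec|\sum w_jC_j$ we minimize
\[
{\rm OWA}(\pi)={\rm owa}_{\pmb{v}}(f(\pi,S_1),\dots,f(\pi,S_K))
\]
over $\pi\in\Pi$. The case $v_1=\dots=v_K=1/K$ is called \textsc{Min-Average}~$1|prec|\sum w_jC_j$. It also covers the expected cost under any given distribution on the scenarios, since the probabilities can be absorbed into the job weights. We omit $prec$ when there are no precedence constraints. All logarithms are binary.

\section{Hardness of the problem}
\label{sechard}

In the \emph{minimum feedback arc set} problem we are given weights $c_{ji}\geq 0$ of the arcs $(j,i)$ of a digraph, with $c_{jj}=0$. We seek an order of the vertices that minimizes the sum of $c_{ji}$ over all pairs in which $i$ comes before~$j$.

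\begin{prop}
\label{propfas}
There is a cost preserving reduction from the minimum feedback arc set problem on $K$ vertices to \textsc{Min-Average}~$1||\sum w_jC_j$ with $K$ scenarios.
\end{prop}
\begin{proof}
The jobs are the vertices. Under $S_i$, job $i$ has processing time $K$, the other jobs have processing time~0, and $w_j(S_i)=c_{ji}$. Then $f(\pi,S_i)/K$ is the weight of the backward arcs entering~$i$.
\end{proof}

Hence, if $K$ is a part of the input, it is NP-hard to achieve any constant ratio under the Unique Games Conjecture~\cite{GH11}. A recent preprint~\cite{OA26} shows that approximating the directed feedback vertex set problem within any constant is NP-hard. Since the vertex and arc problems are equivalent~\cite{EN98}, that result makes the conjecture unnecessary here. Proposition~\ref{propfas} says nothing about a bounded number of scenarios, which we consider next.

\begin{thm}
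\label{thmhard}
\textsc{Min-Average}~$1||\sum w_jC_j$ is strongly NP-hard for $K=2$, even if all processing times and weights are positive integers.
\end{thm}
\begin{proof}
We describe job $j$ by a \emph{mass} $m_j$, a \emph{center} $c_j$, a \emph{radius} $r_j$ and a \emph{bias} $\beta_j$, and we set
\[
p_j(S_1)=m_j(c_j^3-c_jr_j^2-\beta_j),\quad w_j(S_1)=m_j,\quad p_j(S_2)=m_jc_j,\quad w_j(S_2)=m_j(3c_j^2-r_j^2).
\]
Up to a constant, $F(\pi)=f(\pi,S_1)+f(\pi,S_2)$ is a sum over pairs of jobs, where a pair with $i$ before $j$ contributes $p_i(S_1)w_j(S_1)+p_i(S_2)w_j(S_2)$. Expanding the products shows that the order $j,i$ costs more than the order $i,j$ by
\begin{equation}
\label{eqdelta}
\Delta(i,j)=m_im_j\left(u^3-(r_i^2+r_j^2)u+\beta_i-\beta_j\right),\qquad u=c_j-c_i.
\end{equation}

We reduce from \textsc{Vertex Cover}. Let $G$ be a graph with vertex set $[q]$ and edge set $E$, and let $H=16q+15$. We create the $n=10q+8+|E|$ jobs of Table~\ref{tabjobs}, where
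\[
D=4H^3,\qquad \mu=3n^2D,\qquad M=10n^2\mu D,\qquad \beta=\frac{64\mu+1}{8M+2\mu}.
\]
Note that $0<\beta<1$, $1/4\leq M\beta\leq 9\mu$ and $|\Delta(i,j)|\leq m_im_jD$. All the data are positive, because $c_j\geq r_j+1$. Multiplying all processing times by $8M+2\mu$ makes the data integers of polynomially bounded value. We carry out the analysis before this scaling.

\begin{table}[ht]
\centering
\caption{The jobs in the reduction from \textsc{Vertex Cover}.}\label{tabjobs}
\begin{tabular}{l|cccc|cc}
\hline
Job & Mass & Center & Radius & Bias & Early slot & Late slot\\ \hline
anchor $t$, for odd $t\in[H]$ & $M$ & $t$ & $0$ & $0$ & & \\
$X_a$, for $a\in[q]$ & $\mu$ & $16a-2$ & $4$ & $\beta$ & $16a-6$ & $16a+2$\\
$Y_a$, for $a\in[q]$ & $\mu$ & $16a+2$ & $4$ & $-\beta$ & $16a-2$ & $16a+6$\\
$e=\{a,b\}\in E$, $a<b$ & $1$ & $8(a+b)$ & $8(b-a)-4$ & $0$ & $16a+4$ & $16b-4$\\ \hline
\end{tabular}
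\end{table}

In an optimal schedule the anchors appear in increasing order. Otherwise, sorting them saves at least $8M^2$ on the pairs of anchors, by~(\ref{eqdelta}), and loses at most $n^2M\mu D<M^2$ on the other pairs. For an even $s\in\{0,\dots,H+1\}$, we say that a job other than an anchor is in \emph{slot}~$s$ if it is preceded by exactly the anchors $t<s$. Up to a constant, the pairs formed by such a job $j$ with the anchors contribute
\begin{equation}
\label{eqslot}
Mm_j\left(g_j(s)+\beta_j s/2\right),\qquad g_j(s)=\sum_{t<s,\ t\text{ an anchor}}(t-c_j)\left((t-c_j)^2-r_j^2\right).
\end{equation}
The summand is antisymmetric about $c_j$. It changes sign from negative to positive at $c_j\pm r_j$ and from positive to negative at $c_j$. So the integer valued function $g_j$ is minimal exactly in the \emph{early} slot $c_j-r_j$ and the \emph{late} slot $c_j+r_j$. Moving $j$ from any other slot to the early one saves at least $Mm_j$ through $g_j$. It loses at most $9n\mu m_j$ through the bias and at most $n\mu Dm_j$ on the other pairs, so $F$ decreases. We may thus restrict attention to schedules with sorted anchors in which every other job is early or late. For them we split $F$ into a constant and three kinds of terms.

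\emph{Vertex terms.} Jobs of different vertices are always in the same order. Consider the pairs formed by $X_a$ and $Y_a$ with each other and with the anchors. We measure their cost from the state in which $X_a$ is early and $Y_a$ is late, and we call $a$ \emph{selected} in the other three states. If exactly one of the two jobs changes its slot, then $X_a$ still precedes $Y_a$, and by~(\ref{eqslot}) the cost grows by $4M\mu\beta\geq\mu$. If both do, then $Y_a$ precedes $X_a$ and the cost grows by
\[
8M\mu\beta+\Delta(X_a,Y_a)=8M\mu\beta+\mu^2(2\beta-64)=\mu.
\]

\emph{Edge terms.} Consider the pairs formed by $e=\{a,b\}$ with the vertex jobs. The jobs of the vertices strictly between $a$ and $b$ all follow $e$ or all precede~$e$. The two cases cost the same, since the values of $\Delta(e,\cdot)$ at $X_{a'}$ and $Y_{a+b-a'}$ cancel. Among the remaining vertex jobs, only $Y_a$ and $X_b$ can be on either side of~$e$. Job $e$ precedes $Y_a$ exactly when $e$ is early and $Y_a$ is late. It follows $X_b$ exactly when $e$ is late and $X_b$ is early. In each of these two cases the cost exceeds that of the order $Y_a,e,X_b$ by
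\[
\Delta(Y_a,e)=\Delta(e,X_b)=\mu\left((r_e+2)(4r_e-12)-\beta\right)\geq\mu,
\]
because $r_e\geq4$.

\emph{Pairs of edge jobs.} If each such pair is measured from its cheaper order, then together they contribute between $0$ and $n^2D=\mu/3$.

Let $F_0$ be the remaining constant, which is computable in polynomial time, and let $\tau$ be the size of a minimum vertex cover of~$G$. An edge with no selected endpoint pays at least $\mu$ in either slot. The selected vertices and one endpoint of each such edge form a cover, so $F(\pi)\geq F_0+\mu\tau$. Conversely, take a minimum cover. Make $X_a$ late and $Y_a$ early for its vertices, and leave the other vertices unselected. Make $e=\{a,b\}$ early if $a$ is in the cover, and late otherwise. No edge term is paid, so $F(\pi)\leq F_0+\mu\tau+\mu/3$. The optimal cost therefore determines~$\tau$.
\end{proof}

\begin{cor}
\label{cordich}
Fix $K\geq2$ and a rational weight vector $\pmb{v}$. Then \textsc{Min-Owa}~$1||\sum w_jC_j$ is polynomially solvable if $v_K=1$, and strongly NP-hard otherwise.
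\end{cor}
\begin{proof}
If $v_K=1$, it suffices to apply Smith's rule to each scenario~\cite{KZ16}. Otherwise, let $k<K$ be the first index with $v_k>0$. We start from an instance of Theorem~\ref{thmhard} and ask whether $f(\pi,S_1)+f(\pi,S_2)\leq B$ for some $\pi$, where $B$ is a polynomially bounded positive integer. Below we turn $S_1,S_2$ into scenarios $R_1,R_2$. The new instance has one copy of $R_1$, $K-k$ copies of $R_2$, and $k-1$ scenarios with data so large that they always give the $k-1$ largest costs.

Suppose that $v_k<1$, and write $v_k=\alpha/(\alpha+\alpha')$ with positive integers $\alpha,\alpha'$. Multiply the weights in $S_1$ by $\alpha'$ and those in $S_2$ by $\alpha$. Add a job with $(p,w)=(Z,1)$ under $R_1$ and $(0,0)$ under $R_2$, where $Z$ exceeds all processing times and all costs under~$R_2$. Then ${\rm OWA}(\pi)=v_kf(\pi,R_1)+(1-v_k)f(\pi,R_2)$ for every~$\pi$. Moving the new job to the end never increases the cost. With this job at the end, ${\rm OWA}$ is a constant plus a positive multiple of the original objective.

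Suppose that $v_k=1$, so ${\rm OWA}(\pi)=\max\{f(\pi,R_1),f(\pi,R_2)\}$. Let $Z$ be $4B$ times the sum of all weights. Add a job $g$ with $(p,w)=(1/Z,0)$ under $R_1$ and $(0,Z)$ under $R_2$, and $B$ jobs with these two pairs exchanged. If $y$ of the $B$ jobs follow $g$, then the pairs of new jobs contribute $y$ under $R_1$ and $B-y$ under~$R_2$. If the answer is no, the two costs sum to at least $2B+1$, so ${\rm OWA}\geq B+1/2$. If $\pi$ witnesses the answer yes, put the new jobs before $\pi$ with $y=B-f(\pi,S_1)$. This gives ${\rm OWA}\leq B+1/4$. After scaling, all data are again polynomially bounded integers.
\end{proof}

\section{Approximation algorithms}
\label{secappr}

The aim of this section is the following theorem.

\begin{thm}
\label{thmmain}
\textsc{Min-Average}~$1|prec|\sum w_jC_j$ with uncertain processing times and weights is approximable within $O(\log K\log\log K)$ in deterministic polynomial time, where $K$ is a part of the input.
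\end{thm}

We first describe the relaxation and round it with a loss of $2K$ on every completion time. The resulting schedule is used to construct short lists of cuts. The final algorithm splits the job set by such cuts.

\subsection{The relaxation}

It takes no extra work to prove a more general statement. A \emph{load function} is a nondecreasing submodular function $P:2^J\rightarrow\mathbb{Z}$ with $P(\emptyset)=0$, given by a value oracle. In particular, $P(A\cup B)\leq P(A)+P(B)$. From now on we assume only that
\[
C_j(\pi,S_k)=P_k(pred(\pi,j))
\]
for some load functions $P_1,\dots,P_K$. The model of Section~\ref{secform} is the \emph{additive} case $P_k(A)=\sum_{i\in A}p_i(S_k)$.

We use the constraints of Potts~\cite{POT80}, in which $x_{ij}$ stands for the event $i\in pred(\pi,j)$:
\begin{equation}
\label{eqlp}
\begin{array}{ll}
x_{ij}+x_{ji}=1 & i,j\in J,\ i\neq j,\\
x_{il}\leq x_{ij}+x_{jl} & i,j,l\in J,\\
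x_{ij}=1 & i=j\text{ or }i\rightarrow j,\\
x_{ij}\geq0 & i,j\in J.
\end{array}
\end{equation}
We regard $x_{ij}$ as the length of a step from $i$ to $j$. Since $x_{jj}=1$, every closed walk with at least one step has length at least~1. The \emph{relaxed completion times} are
\[
C_j^k=\int_0^1P_k(\{i:x_{ij}\geq t\})\,dt.
\]
If $x$ encodes a schedule $\pi$, then $C_j^k=C_j(\pi,S_k)$. In the additive case $C_j^k=\sum_ip_i(S_k)x_{ij}$. In general, $C_j^k$ is the Lov\'asz extension of $P_k$, a convex function of~$x$. So the minimum of
\[
z=\sum_{k\in[K]}\sum_{j\in J}w_j(S_k)C_j^k
\]
subject to~(\ref{eqlp}) can be found in polynomial time~\cite{GLS88}. This minimum is a lower bound on $\sum_kf(\pi,S_k)$ for all $\pi\in\Pi$. In what follows, $x$ is any fixed rational solution to~(\ref{eqlp}).

\begin{obs}
\label{obs1}
For each $k\in[K]$ the following hold:
\begin{enumerate}
\item[(i)] If $h\rightarrow j$, then $C_h^k\leq C_j^k$.
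\item[(ii)] For all $j\in J$ and $\delta>0$ we have $\delta\sum_{r\geq1}P_k(\{i:x_{ij}\geq r\delta\})\leq C_j^k$.
\item[(iii)] If $D\subseteq J$ and $P_k(D)>0$, then there is a random job $I\in D$ such that $\mathbf{E}[x_{Ij}]\leq C_j^k/P_k(D)$ for every $j\in J$.
\end{enumerate}
\end{obs}
\begin{proof}
In (i) we have $x_{ih}\leq x_{ij}+x_{jh}=x_{ij}$ for all~$i$. The left side of (ii) is a lower Riemann sum for~$C_j^k$. For (iii), add the jobs of $D$ one by one to the empty set, and let $y_i\geq0$ be the increase of $P_k$ caused by~$i$. The $y_i$ sum to $P_k(D)$, and submodularity gives $\sum_{i\in A}y_i\leq P_k(A)$ for $A\subseteq D$. By integration, $\sum_{i\in D}y_ix_{ij}\leq C_j^k$. Let $I=i$ with probability $y_i/P_k(D)$.
\end{proof}

\subsection{A ratio linear in the number of scenarios}

For one additive scenario, the next lemma is the known bound of Schulz~\cite{SH96}. The schedule is built from the end, as in Lawler's algorithm~\cite{LA73} and its scenario version in~\cite{KZ16}.

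\begin{lem}
\label{lemsigma}
One can compute in polynomial time a schedule $\sigma\in\Pi$ with $C_j(\sigma,S_k)\leq2KC_j^k$ for all $j\in J$ and $k\in[K]$.
\end{lem}
\begin{proof}
We claim that each nonempty $D\subseteq J$ contains a job $j$ with $P_k(D)\leq2KC_j^k$ for all~$k$. By Observation~\ref{obs1}(i), such a job can be chosen with no successor in~$D$. Starting from $D=J$, we then repeatedly put such a job last among the jobs of $D$ and delete it from~$D$.

Suppose the claim fails, so each $j\in D$ has an index $k(j)$ with $P_{k(j)}(D)>2KC_j^{k(j)}$. For each $k$ with $P_k(D)>0$ create two nodes $(k,0)$ and $(k,1)$. Label every node $(k,\epsilon)$ with an independent copy of the random job from Observation~\ref{obs1}(iii) for $k$ and~$D$. If $(k,\epsilon)$ has label $j$, draw an arc into it from the node $(k(j),1-\epsilon)$. Give this arc the length $x_{ij}$, where $i$ is the label of its tail. The two ends of an arc are distinct nodes. So, conditioned on $j$, the expected length of the arc is less than $1/(2K)$. Hence for some choice of the labels all the arcs together have length less than~1. But every node has an entering arc, so there is a cycle. Its labels form a closed walk of length less than~1, a contradiction.
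\end{proof}

\begin{thm}
\label{thmowa}
If $v_1\geq\dots\geq v_K$, then \textsc{Min-Owa}~$1|prec|\sum w_jC_j$ with uncertain processing times and weights is approximable within~$2K$.
\end{thm}
\begin{proof}
Minimize ${\rm owa}_{\pmb{v}}$ of the $K$ relaxed costs $\sum_jw_j(S_k)C_j^k$ subject to~(\ref{eqlp}). For nonincreasing weights this is a linear program of polynomial size~\cite{OS03,KZ16}, and its value is a lower bound on the optimum. Now apply Lemma~\ref{lemsigma}, and use that ${\rm owa}_{\pmb{v}}$ is monotone and positively homogeneous.
\end{proof}

We keep the schedule $\sigma$ of Lemma~\ref{lemsigma} fixed for the rest of the section.

\subsection{Short lists of cuts}

A function $\varphi:J\rightarrow\mathbb{Q}$ is a \emph{potential} if $\varphi(j)\leq\varphi(i)+x_{ij}$ for all $i,j\in J$. In particular, $h\rightarrow j$ implies $\varphi(h)\leq\varphi(j)$. We write $\{\varphi\leq\theta\}$ for $\{j\in J:\varphi(j)\leq\theta\}$. For a nonempty $X\subseteq J$ let $\varphi_X(j)=0$ if $j\in X$, and $\varphi_X(j)=\min_{i\in X}x_{ij}$ otherwise. By the triangle inequality, $\varphi_X$ is a potential.

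\begin{lem}
\label{lemball}
If $C_j^k\leq a$ for all $j\in X$, then $P_k(\{\varphi_X\leq1/4\})\leq4a$.
\end{lem}
\begin{proof}
Let $D=\{\varphi_X\leq1/4\}$ and assume that $P_k(D)>0$. For $i\in D$ choose $h(i)\in X$ with $h(i)=i$ or $x_{h(i)i}\leq1/4$. Let $I,I'$ be independent copies of the random job from Observation~\ref{obs1}(iii). Consider the closed walk $h(I),I,h(I'),I',h(I)$, where a step from $h(i)$ to $i$ is omitted if $h(i)=i$. Its length is at least~1, so $x_{Ih(I')}+x_{I'h(I)}\geq1/2$. Taking expectations gives $2a/P_k(D)\geq1/2$.
\end{proof}

Suppose that $A=\{\varphi\leq\theta'\}$, where $\theta'$ is uniform in an interval of length~$\eta$. If $A$ is processed first, then a job $j\notin A$ has to wait $P_k(A)$, and the expected waiting time of $j$ is at most $C_j^k/\eta$. A single outcome, however, may delay $j$ by an arbitrarily large multiple of~$C_j^k$. The following lemma attains the same average, up to a constant, with only $K^2$ equally likely outcomes.

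\begin{lem}
\label{lemlist}
Let $\varphi$ be a potential and let $\theta$ and $0<\eta\leq1$ be rational. One can compute in polynomial time a list $\mathcal{A}$ of $K^2$ initial sets, possibly with repetitions, such that:
\begin{enumerate}
\item[(i)] $\{\varphi\leq\theta\}\subseteq A\subseteq\{\varphi\leq\theta+\eta\}$ for each $A\in\mathcal{A}$;
\item[(ii)] if $k\in[K]$, $a\geq0$ and $C_j^k\leq a$ for all jobs $j$ of a nonempty set $X$, then
\[
\sum_{A\in\mathcal{A}:\ X\not\subseteq A}P_k(A)\leq\frac{9K^2a}{\eta}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta=\eta/(2K^2)$ and $\theta_q=\theta+q\eta/K$ for integers $q\geq0$. Define
\[
L_j^k=\{i\in J: C_i(\sigma,S_k)>2KC_j^k\}.
\]
This is a suffix of $\sigma$. By Lemma~\ref{lemsigma} it lies strictly after $j$, and by definition $P_k(J\setminus L_j^k)\leq2KC_j^k$.

Fix $q\in\{0,\dots,K-1\}$. We give each job a time $\tau(j)\in\{0,\dots,K\}$ and write $A_t=\{j:\tau(j)\leq t\}$. If $\varphi(j)\leq\theta_q$, then $\tau(j)=0$. Otherwise, $\tau(j)$ is the least $t\in\{0,\dots,K-1\}$ such that
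\begin{equation}
\label{eqrule}
\delta\sum_{t'=0}^{t}P_k(A_{t'}\cap L_j^k)>C_j^k
\end{equation}
for some $k$, and $\tau(j)=K$ if there is no such~$t$. The rule for $j$ involves only jobs after $j$ in $\sigma$, so the times can be computed in the reverse order of~$\sigma$. The list $\mathcal{A}$ consists of the sets $A_0,\dots,A_{K-1}$ for all $K$ values of~$q$. If $h\rightarrow j$, then $\varphi(h)\leq\varphi(j)$, $C_h^k\leq C_j^k$ and $L_h^k\supseteq L_j^k$. Hence $\tau(h)\leq\tau(j)$, and all the sets are initial.

To obtain (i) we show that
\begin{equation}
\label{eqsand}
\{\varphi\leq\theta_q\}\subseteq A_t\subseteq\{\varphi\leq\theta_{q+1}\}\qquad\text{for }0\leq t<K.
\end{equation}
The first inclusion is clear. Call $j$ \emph{pulled} if $\varphi(j)>\theta_q$ and $\tau(j)<K$. For such a job let $k(j)$ be an index for which~(\ref{eqrule}) holds with $t=\tau(j)$. Call $i$ a \emph{parent} of $h$ if $\tau(i)\leq\tau(h)$ and $x_{ih}\leq\delta(\tau(h)-\tau(i)+1)$. We need the following fact.
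\begin{quote}
$(*)$ Let $j$ be pulled and $k=k(j)$. Every job $h$ with $\tau(h)\geq\tau(j)$ and $C_h^k\leq C_j^k$ has a parent in~$L_j^k$.
\end{quote}
Indeed, suppose that $h$ has no such parent. Then for each $t'\leq\tau(j)$, every $i\in A_{t'}\cap L_j^k$ satisfies $x_{ih}>\delta(\tau(j)-t'+1)$. By Observation~\ref{obs1}(ii), the left side of~(\ref{eqrule}) for $t=\tau(j)$ is at most $C_h^k\leq C_j^k$, a contradiction.

Let $j_0$ be pulled. As long as $j_r$ is pulled, let $j_{r+1}$ be the parent of $j_r$ that comes last in~$\sigma$. By $(*)$ with $h=j=j_r$, this parent exists and belongs to the suffix $L_{j_r}^{k(j_r)}$. Thus the sequence moves strictly forward in $\sigma$, its times do not increase, and it ends at a job $j_R$ with $\varphi(j_R)\leq\theta_q$.

No scenario is used twice along this sequence. For suppose that $k(j_r)=k(j_{r'})=k$ with $r<r'<R$. Since $j_{r'}\in L_{j_r}^k$, we have
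\[
2KC_{j_r}^k<C_{j_{r'}}(\sigma,S_k)\leq2KC_{j_{r'}}^k.
\]
By $(*)$, job $j_r$ has a parent in $L_{j_{r'}}^k$. This parent comes after $j_{r'}$, and so after $j_{r+1}$, contrary to the choice of $j_{r+1}$. Therefore $R\leq K$, and
\[
\varphi(j_0)\leq\varphi(j_R)+\sum_{r<R}x_{j_{r+1}j_r}\leq\theta_q+\delta(\tau(j_0)+R)\leq\theta_q+2K\delta=\theta_{q+1}.
\]
This proves~(\ref{eqsand}).

We turn to (ii). For a fixed $q$, let $j\in X$ have the largest time. Then $X\not\subseteq A_t$ exactly for $t<\tau(j)$, and~(\ref{eqrule}) fails for these~$t$. So the contribution of $q$ to the sum in (ii) is
\begin{equation}
\label{eqone}
\sum_{t<\tau(j)}P_k(A_t)\leq\sum_{t<\tau(j)}\left(P_k(A_t\cap L_j^k)+2KC_j^k\right)\leq\frac{a}{\delta}+2K^2a\leq\frac{4K^2a}{\eta}.
\end{equation}
Now let $j^*\in X$ have the largest potential. The indices $q$ with $\varphi(j^*)\leq\theta_q$ contribute nothing. At most two indices satisfy $\theta_q<\varphi(j^*)\leq\theta_{q+2}$, and for them we use~(\ref{eqone}). The remaining indices, if any, are $0,\dots,q^*$, where $\varphi(j^*)>\theta_{q^*+2}$. By~(\ref{eqsand}), each of the $K$ sets built for $q\leq q^*$ is contained in $\{i:x_{ij^*}\geq(q^*-q+1)\eta/K\}$. By Observation~\ref{obs1}(ii), these indices together contribute at most $K^2a/\eta$. Adding up gives~(ii).
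\end{proof}

\subsection{The algorithm for the average criterion}

We fix the parameters
\[
Q=K^3,\qquad\ell=\lceil\log(16Q^2)\rceil,\qquad\ell'=\lceil\log\ell\rceil,\qquad\Lambda=24\,\ell\ell'=O(\log K\log\log K).
\]
The interval in which we cut is selected by the following version of Seymour's argument~\cite{SE95}.

\begin{lem}
\label{lemwindow}
Let $\nu$ be a measure on $\mathbb{R}$ given by finitely many rational point masses, let $s>0$, and suppose that $W=s+\nu(\mathbb{R})\leq4Q^2s$. One can compute in polynomial time $\theta\geq0$ and $\eta>0$ with $\theta+2\eta\leq1/4$ such that
\[
\nu((\theta,\theta+2\eta])\leq y\qquad\text{and}\qquad1/\eta\leq24\,\ell'\log(4W/y)\leq\Lambda,
\]
where $y=s+\min\{\nu((-\infty,\theta]),\,\nu((\theta+2\eta,\infty))\}$.
\end{lem}
\begin{proof}
Suppose first that $\nu((-\infty,1/8])\leq\nu((1/8,\infty))$. For $r\in[0,1/8]$ let $g(r)=s+\nu((-\infty,r])$ and $\lambda(r)=\log(4W/g(r))$. The function $\lambda$ is nonincreasing with values in $[2,\ell]$. Split $[0,1/8]$ into $\ell'$ equal intervals. One of them, say $[r_1,r_2]$, satisfies $\lambda(r_1)\leq2\lambda(r_2)$, since otherwise $\lambda(0)>2^{\ell'}\geq\ell$. Split it into $N=\lceil\lambda(r_2)\rceil$ equal intervals. On one of them, say $[r,r+2\eta]$, the function $\lambda$ drops by at most~1, so $g(r+2\eta)\leq2g(r)$. Take $\theta=r$. Then $y=g(r)$, which gives the first inequality. Moreover, $1/\eta=16\,\ell'N\leq24\,\ell'\lambda(r)$. In the opposite case use $g(r)=s+\nu((1/4-r,\infty))$ and take $\theta=1/4-r-2\eta$.
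\end{proof}

\paragraph{Groups.} For $k\in[K]$ and $a\in\{2^t:t\in\mathbb{Z}\}$, the \emph{group} $b=(k,a)$ has the job set and the \emph{value}
\[
J_b=\{j\in J:a/2<C_j^k\leq a\},\qquad V(b)=a\sum_{j\in J_b}w_j(S_k).
\]
We discard the groups of value~0. Each job belongs to at most $K$ groups, and $\sum_bV(b)\leq2z$. All groups are \emph{open} at the start, and the algorithm \emph{closes} them one at a time.

\paragraph{Pieces and cuts.} The algorithm maintains an ordered partition of $J$ into \emph{pieces}, starting with the single piece~$J$. A \emph{cut} replaces a piece $U$ with $A$ and $U\setminus A$, in this order. Here the \emph{front} $A$ is the intersection of $U$ with an initial set, and empty pieces are deleted. At the end each piece is ordered as in~$\sigma$, so the result respects the precedence constraints.

The \emph{home} of an open group $b$ is the last piece that meets~$J_b$. A cut of $U$ \emph{delays} $b$ if $b$ is open, its home is $U$, and $J_b\cap U\not\subseteq A$. The \emph{delay cost} of $b=(k,a)$ is then
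\[
P_k(A)\sum_{j\in J_b}w_j(S_k)=V(b)P_k(A)/a.
\]
Each cut will be assigned a \emph{charge}, which accounts for most of these costs.

\paragraph{Phases.} At the start of a phase, $T$ is the least number $Q^t$, $t\in\mathbb{Z}$, that is at least the value of every open group, and $s=T/Q$. An open group $b$ is \emph{heavy} if $V(b)>s$ and \emph{active} if $V(b)>s/Q$. The \emph{value of a piece} is the total value of the active groups whose home it is. A phase closes all heavy groups, so $T$ decreases from phase to phase and each group is active in at most two phases. A phase makes two kinds of cuts.

A \emph{prefix cut} is applied to a piece $U$ of value greater than $2QT$. Its front is the shortest prefix of $U$, in the order $\sigma$, that has value at least $QT$ after the cut. One more job raises the value of a prefix by at most $KT$, so the front has value at most $2QT$. The charge is the total delay cost of the delayed groups.

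A \emph{ball cut} is applied to the home $U$ of a heavy group $b_0$, when all pieces have value at most $2QT$. We close $b_0$ and take $\varphi=\varphi_{J_{b_0}}$. The \emph{atoms} of $U$ are the following point masses, for each remaining active group $b=(k,a)$ with home~$U$:
\begin{itemize}
\item a \emph{group atom} $b$ of mass $V(b)$, placed at $\varphi(b):=\max\{\varphi(j):j\in J_b\cap U\}$;
\item for each $j\in J_b\cap U$, a \emph{job atom} $(b,j)$ of mass $a\,w_j(S_k)$, placed at $\varphi(j)$.
\end{itemize}
They form a measure $\nu$ with $s+\nu(\mathbb{R})\leq s+2(2QT-V(b_0))\leq4Q^2s$. Lemma~\ref{lemwindow} gives $\theta$ and $\eta$, and Lemma~\ref{lemlist} gives a list $\mathcal{A}$ for $\varphi,\theta,\eta$. Let $Z=(\theta,\theta+2\eta]$. An active group $b$ with home $U$ is \emph{far} if $\varphi(b)>\theta+2\eta$. The charge of a front is
\begin{equation}
\label{eqcharge}
\left(\text{total delay cost of the delayed groups that are not far}\right)+\frac{1}{\eta}\left(\text{mass of the job atoms in }Z\right).
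\end{equation}
Among the $K^2$ fronts $A'\cap U$, $A'\in\mathcal{A}$, we use one with the least charge.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Find $x$ minimizing $z$ subject to~(\ref{eqlp}), and compute $\sigma$ and the groups
\STATE Start with the single piece $J$ and all groups open
\WHILE{some group is open}
\STATE Start a phase by computing $T$ and $s$
\WHILE{some piece has value greater than $2QT$}
\STATE Apply a prefix cut to this piece
\ENDWHILE
\WHILE{there is a heavy group}
\STATE Close this group and apply a ball cut to its home
\ENDWHILE
\ENDWHILE
\STATE \textbf{return} the schedule $\pi$ that lists the pieces in order, each sorted as in $\sigma$
\end{algorithmic}
\caption{Approximation algorithm for \textsc{Min-Average}~$1|prec|\sum w_jC_j$.}\label{alg1}
\end{algorithm}

The whole procedure is Algorithm~\ref{alg1}. Each prefix cut increases the number of pieces and each ball cut closes a group. So there are at most $n+nK$ cuts, and the running time is polynomial. We first show that the charges cover the cost of $\pi$ up to a term $O(\Lambda z)$.

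\begin{lem}
\label{lemcost}
The sum $\sum_kf(\pi,S_k)$ is at most the total charge of all cuts plus $(4+2\Lambda)\sum_bV(b)$.
\end{lem}
\begin{proof}
Fix $j$ and $k$ with $w_j(S_k)>0$. Suppose first that $C_j^k=0$. Whenever $j\in U\setminus A$ in a cut, we have $P_k(A)=0$. This follows from Lemma~\ref{lemsigma} for a prefix cut, and from Lemma~\ref{lemlist}(ii) with $X=\{j\}$ for a ball cut. The rest of $pred(\pi,j)$ lies in $pred(\sigma,j)$, whose load is~0. So $C_j(\pi,S_k)=0$.

Otherwise $j\in J_b$ for a group $b=(k,a)$. While $b$ is open, the jobs before its home are exactly those in the fronts of the cuts that have delayed~$b$. Call a cut \emph{relevant} if it delays $b$ and $j$ belongs to the piece being cut. If $j$ ever leaves the home of $b$, it does so by falling into the front of a relevant cut, and then the relevant fronts cover $pred(\pi,j)$. If not, then $j$ lies in the front of the ball cut that closes $b$, because $\theta\geq0$. That front has load at most $4a$ by Lemma~\ref{lemball}, because $\theta+\eta\leq1/4$. In both cases $pred(\pi,j)$ is covered by the relevant fronts and a set of load at most~$4a$.

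Consider a relevant cut with front $A$. Unless it is a ball cut for which $b$ is far, its charge contains the delay cost of $b$, and so the term $w_j(S_k)P_k(A)$. Suppose that $b$ is far. Then some $j'\in J_b$ has $\varphi(j')>\theta+2\eta$, so $x_{ij'}\geq\eta$ for all $i\in A$. Observation~\ref{obs1}(ii) gives $P_k(A)\leq a/\eta\leq\Lambda a$. There are three cases.
\begin{enumerate}
\item If $\varphi(j)\in Z$, then the job atom $(b,j)$ contributes at least $w_j(S_k)P_k(A)$ to the charge.
\item If $\varphi(j)\leq\theta$, then $j\in A$. This happens for at most one relevant cut.
\item If $\varphi(j)>\theta+2\eta$, then $A\subseteq\{i:x_{ij}\geq1/\Lambda\}$. By Observation~\ref{obs1}(ii), the union of all fronts of this kind has load at most $\Lambda a$.
\end{enumerate}
By subadditivity, $w_j(S_k)C_j(\pi,S_k)$ is at most $(4+2\Lambda)a\,w_j(S_k)$ plus the terms of the charges that belong to the pair $(j,k)$. Summing over all pairs proves the lemma.
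\end{proof}

\begin{lem}
\label{lemphase}
Let $Y$ be the total value of the groups that are active at the start of a phase. The total charge of the cuts in this phase is $O(\Lambda Y)$.
\end{lem}
\begin{proof}
We use the following estimate twice. Suppose that a cut delays a family of groups $b=(k,a)$, each with $V(b)\leq V$ and $P_k(A)\leq\rho a$. For a fixed $k$, the numbers $a$ are distinct powers of~2, so the ratios $P_k(A)/a$ sum to at most $2\rho$. Hence the total delay cost of the family is at most
\begin{equation}
\label{eqgeom}
2K\rho V.
\end{equation}

If a prefix cut delays $b=(k,a)$, then some job of $J_b$ follows all of $A$ in $\sigma$, so $P_k(A)\leq2Ka$. By~(\ref{eqgeom}) the charge is at most $4K^2T\leq2QT$. The front has value at least $QT$, and no further prefix cut is applied to it in this phase. So the prefix cuts have total charge at most $2Y$.

Consider now a ball cut. We apply Lemma~\ref{lemlist}(ii) with $X=J_b\cap U$. It shows that $P_k(A)\leq9K^2a/\eta$ for each candidate front $A$ and each group $(k,a)$ that it delays. By~(\ref{eqgeom}), the groups that are not active contribute at most
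\[
2K\cdot\frac{9K^2}{\eta}\cdot\frac{s}{Q}=\frac{18s}{\eta}
\]
to~(\ref{eqcharge}), however many of them there are. An active group $b$ that is delayed and not far has $\varphi(b)\in Z$. By the same lemma, its contribution averaged over the $K^2$ candidates is at most $9V(b)/\eta$. With $y$ and $W$ as in Lemma~\ref{lemwindow}, the least charge is therefore at most
\begin{equation}
\label{eqball}
\frac{18s+9\nu(Z)}{\eta}\leq\frac{27y}{\eta}=O\left(\ell'\,y\log\frac{4W}{y}\right).
\end{equation}

It remains to add up these bounds. Split the atoms of $U$ into two classes. The first consists of the group atoms of the groups that are not delayed and the job atoms $(b,j)$ with $j\in A$. The second consists of the rest. After the cut, all atoms of the piece $A$ come from the first class, and all atoms of $U\setminus A$ come from the second. Thus, during the ball cuts of a phase, an atom may change its position or disappear, but it keeps its mass and no new atom appears.

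Let $M=\nu(\mathbb{R})$, and let $m\leq M/2$ be the mass of the lighter class. The first class contains all atoms in $(-\infty,\theta]$ and the second contains all atoms in $(\theta+2\eta,\infty)$. Hence $y\leq s+m\leq W$. The function $y\log(4W/y)$ increases on $(0,W]$, so~(\ref{eqball}) is
\[
O\left(\ell'(s+m)\log\frac{4(s+M)}{s+m}\right).
\]
If $m\leq s$, this is $O(\ell\ell's)$. Each ball cut closes an active group of value greater than $s$, so the cuts of this kind have total charge $O(\Lambda Y)$.

If $m>s$, the bound is $O(\ell'm\log(M/m))$, because $(s+M)/(s+m)\leq M/m$ and $M/m\geq2$. Let each atom of the lighter class pay $O(\ell'\log(M/m))$ per unit of its mass. Suppose that an atom pays at cuts with the parameters $(M_1,m_1),\dots,(M_r,m_r)$, in this order. Then $M_{i+1}\leq m_i$ for $i<r$, $M_1\leq4Q^2s$ and $m_r>s$, so
\[
\sum_{i=1}^r\log(M_i/m_i)\leq\log(M_1/m_r)\leq\ell.
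\]
The atoms of all pieces have total mass at most $2Y$ when the ball cuts begin. So these payments also sum to $O(\Lambda Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Each group is active in at most two phases. By Lemmas~\ref{lemcost} and~\ref{lemphase},
\[
\sum_{k\in[K]}f(\pi,S_k)=O\Big(\Lambda\sum_bV(b)\Big)=O(\Lambda z).
\]
Since $z$ is the optimal value of the relaxation, the theorem follows. The proof is valid for arbitrary load functions.
\end{proof}

\subsection{Consequences}

Theorem~\ref{thmmain} improves on Theorem~\ref{thmowa} whenever the OWA weights are spread over sufficiently many scenarios.

\begin{cor}
If $v_1\geq\dots\geq v_K$, then \textsc{Min-Owa}~$1|prec|\sum w_jC_j$ is approximable within $O(v_1K\log K\log\log K)$.
\end{cor}
\begin{proof}
For such weights, ${\rm OWA}(\pi)$ lies between the average cost of $\pi$ and $v_1K$ times this average.
\end{proof}

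For example, the mean of the $\lceil\varepsilon K\rceil$ largest costs is approximable within $O(\varepsilon^{-1}\log K\log\log K)$. This criterion is a conditional value at risk of the kind studied in~\cite{KZ19}.

Suppose next that job $j$ also has a release date $r_j(S_k)\geq0$ under each scenario. The jobs are processed in the order $\pi$, each as early as possible.

\begin{cor}
\textsc{Min-Average}~$1|prec,r_j|\sum w_jC_j$ with uncertain processing times, weights and release dates is approximable within $O(\log K\log\log K)$.
\end{cor}
\begin{proof}
Scale the data to integers. Let $P_k(\emptyset)=0$ and $P_k(A)=\max_{i\in A}r_i(S_k)+\sum_{i\in A}p_i(S_k)$ otherwise. This is a load function, and the true completion time of $j$ under $S_k$ lies between $P_k(pred(\pi,j))/2$ and $P_k(pred(\pi,j))$. Apply Algorithm~\ref{alg1} to these functions.
\end{proof}

Finally, the number of vertices in Seymour's bound can be replaced with the nonnegative rank of the weight matrix, provided that a factorization is given.

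\begin{cor}
Suppose that the weight matrix $(c_{ji})$ of a digraph has zero diagonal and is given as a sum of $K\geq2$ nonnegative rational matrices of rank one. Then the minimum feedback arc set problem is approximable within $O(\log K\log\log K)$.
\end{cor}
\begin{proof}
Write $c_{ji}=\sum_kw_j(S_k)p_i(S_k)$ with nonnegative factors. Since $c_{jj}=0$, the weight of the backward arcs of $\pi$ is $\sum_kf(\pi,S_k)$.
\end{proof}

\section{Conclusion and open problems}

When both processing times and weights are uncertain, minimizing the average weighted sum of completion times is strongly NP-hard for two scenarios. Nevertheless, the problem is approximable within $O(\log K\log\log K)$, whatever the number of jobs, the size of the data and the precedence constraints.

Several questions remain. We do not know whether the factor $\log\log K$ can be removed, or whether every approximation algorithm for the feedback arc set problem on ${\rm poly}(K)$ vertices yields a comparable ratio for $K$ scenarios. The constant hidden in Theorem~\ref{thmmain} is large, so for small $K$ the ratio $2K$ is better. It would be interesting to improve the ratio~4 for two scenarios with precedence constraints. For the maximum criterion, a ratio $o(K)$ cannot be proved against the relaxation~(\ref{eqlp}). Indeed, apply Proposition~\ref{propfas} to a directed cycle with unit weights. Every schedule has maximum cost $K$, while the average of the $K$ rotations of the cycle has relaxed cost~1 under each scenario.

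\end{document}
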